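\documentclass{article}
\usepackage{amsmath,amssymb}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\Complex}{\mathbb{C}}
\newcommand{\one}{\mathbf{1}_{q}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Ma}{M_{\rm a}}
\newcommand{\Ka}{K_{\rm a}}
\newcommand{\re}{{\rm Re}\,}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newenvironment{proof}[1][Proof]{\par\medskip\noindent{\bf #1.}}{\hfill$\blacksquare$\par\medskip}

\begin{document}
\title{Harmonic synchronization under position, velocity, and acceleration coupling: a short proof of the spectral test}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tuna showed that identical harmonic oscillators under fixed, symmetric, nonnegative position, velocity, and acceleration couplings synchronize exactly when the second eigenvalue of a certain complex Laplacian has positive real part. A short, self-contained proof of this theorem is given. On the subspace of zero-sum vectors, the characteristic equation of the network and the eigenvalue equation of the Laplacian are seen to be two instances of one equation. A single calculation then settles both. The reduced test for networks whose position and acceleration couplings share no node is also recovered.
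\end{abstract}

\section{Introduction}

Take $q\geq 2$ copies of the harmonic oscillator $m_{0}\ddot x_{i}+k_{0}x_{i}=0$, with $m_{0},k_{0}>0$, and let them interact through their relative accelerations, velocities, and positions:
\begin{equation}\label{eqn:network}
m_{0}\ddot x_{i}+k_{0}x_{i}+\sum_{l=1}^{q}\Big[m_{il}(\ddot x_{i}-\ddot x_{l})+b_{il}(\dot x_{i}-\dot x_{l})+k_{il}(x_{i}-x_{l})\Big]=0\,.
\end{equation}
The weights are constant, nonnegative, and symmetric in $(i,l)$. Such equations govern, for example, LC-tanks joined by capacitors, resistors, and inductors. Let $M,B,K$ be the Laplacians of the three sets of weights; thus $B_{il}=-b_{il}$ for $l\neq i$ and $B_{ii}=\sum_{l\neq i}b_{il}$. Write $j=\sqrt{-1}$, and let $\lambda_{1}(A),\ldots,\lambda_{q}(A)$ be the eigenvalues of $A$, listed with multiplicity in order of nondecreasing real part. Whether the differences $x_{i}-x_{l}$ always die out is decided by three tests of increasing generality. The first is contained in \cite{ren08} and the second in \cite{tuna19}.

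\medskip
\noindent{\bf Test 1.} For $M=K=0$, synchronization is equivalent to $\lambda_{2}(B)>0$.

\medskip
\noindent{\bf Test 2.} For $M=0$, synchronization is equivalent to $\re\lambda_{2}(B+jK)>0$.

\medskip
\noindent The third is the main theorem of Tuna \cite[Thm.~1]{tuna20}. With $\Ma=M+m_{0}I$ and $\Ka=K+k_{0}I$, it is stated in terms of
\begin{equation}\label{eqn:Lambda}
\Lambda=\Ma^{-1/2}(B+j\Ka)\Ma^{-1/2}-j\frac{k_{0}}{m_{0}}I\,.
\end{equation}

\noindent{\bf Test 3.} In general, synchronization is equivalent to $\re\lambda_{2}(\Lambda)>0$.

\medskip
Our purpose is to prove Test~3 with less work. The proof in \cite{tuna20} has two stages. The first bounds the solutions by an energy function, expands them in exponentials, and characterizes a persistent term through a quadratic form. The second uses a quadratic form to locate the spectrum of $\Lambda$, excludes a generalized eigenvector at the origin, and uses a quadratic form again on the imaginary axis. It then carries the resulting eigenvector back to the original coordinates. Here the two stages are merged. We discard the synchronous direction at the outset and observe that both remaining eigenvalue problems have the form
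\[
(\alpha\Ma+B+\beta\Ka)\xi=0\,.
\]
The network corresponds to $\alpha\beta=1$ and the Laplacian to $\beta=j$. One calculation covers both problems, on and off the imaginary axis. No energy function, boundedness argument, or discussion of repeated eigenvalues is needed.

The closest earlier arguments, besides \cite{tuna20}, are \cite[Lems.~1 and 2]{tuna19}, where the first stage rests on LaSalle's principle, and \cite[Lem.~3]{tuna19b}, which carries out the second stage for $M=0$. In these papers the link between the stages is an undamped mode that the dampers do not see, and it is the link here too. Such modes are classical. They characterize the loss of asymptotic stability in second-order systems with semidefinite damping \cite{moran70,walker73,bernstein95}, and the imaginary eigenvalues of a matrix with semidefinite Hermitian part \cite[Prop.~2.6]{achleitner22}. Test~3 could be assembled from those two criteria. We invoke neither, since our one calculation does the work of both. The tools we use are also familiar. Passing to zero-sum vectors is routine in consensus theory \cite{olfati04}. Multiplying an eigenvalue equation by $\xi^{*}$ is standard \cite{tisseur01} and is done throughout \cite{tuna19,tuna20}. Combinations of semidefinite matrices with coefficients in a half-plane appear in circuit theory as admittances and in the study of stable polynomials \cite[Lem.~4.1]{branden07}. What this note contributes is the merged argument; the test itself is Tuna's.

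Section~\ref{sec:second} contains the whole proof of Test~3. Section~\ref{sec:structure} deduces from it the reduced test of \cite[Thm.~3]{tuna20}.

\section{Critical pairs and the second eigenvalue}\label{sec:second}

In vector form the network \eqref{eqn:network} reads
\begin{equation}\label{eqn:x}
\Ma\ddot x+B\dot x+\Ka x=0\,.
\end{equation}

\begin{definition}
The network \eqref{eqn:x} {\em synchronizes} if every solution has $x_{i}(t)-x_{l}(t)\to0$ as $t\to\infty$ for all $i,l$.
\end{definition}

Let $\one$ be the all-ones vector. In this section we assume only that $M,B,K\in\Real^{q\times q}$ are symmetric and that
\begin{equation}\label{eqn:assume}
M\one=B\one=K\one=0\,,\qquad \Ma>0\,,\qquad B\geq0\,,\qquad \Ka>0\,,
\end{equation}
where the inequalities denote positive (semi)definiteness. Every network \eqref{eqn:network} has these properties. Being symmetric with eigenvector $\one$, the matrices $\Ma,B,\Ka$ preserve both summands of
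\begin{equation}\label{eqn:split}
\Complex^{q}={\rm span}\,\{\one\}\oplus\W\,,\qquad \W=\{\xi\in\Complex^{q}:\one^{T}\xi=0\}\,.
\end{equation}

Call a pair of complex numbers $(\alpha,\beta)$ {\em critical} if $\re\alpha\geq0$, $\re\beta\geq0$, $\beta\neq0$, and
\begin{equation}\label{eqn:Y}
(\alpha\Ma+B+\beta\Ka)\xi=0\quad\mbox{for some nonzero }\xi\in\W\,.
\end{equation}
Call a nonzero $\xi\in\W$ a {\em lossless mode} of frequency $\omega>0$ if $B\xi=0$ and $\Ka\xi=\omega^{2}\Ma\xi$.

\begin{lemma}\label{lem:critical}
If some pair is critical, then there is a lossless mode. If there is a lossless mode of frequency $\omega$, then $(j\omega,\,1/(j\omega))$ and $(-j\omega^{2},\,j)$ are both critical.
\end{lemma}

\begin{proof}
Let $(\alpha,\beta)$ be critical. Multiplying \eqref{eqn:Y} by $\xi^{*}$ gives
\[
\alpha m+b+\beta k=0\,,\qquad m:=\xi^{*}\Ma\xi>0\,,\quad b:=\xi^{*}B\xi\geq0\,,\quad k:=\xi^{*}\Ka\xi>0\,.
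\]
All three terms have nonnegative real part, so $b=0$. Hence $B\xi=0$, because $B\geq0$, and $\alpha=-\beta k/m$. Dividing \eqref{eqn:Y} by $\beta$ now leaves $\Ka\xi=(k/m)\Ma\xi$, so $\xi$ is a lossless mode.

For a lossless mode of frequency $\omega$, the left side of \eqref{eqn:Y} equals $(\alpha+\omega^{2}\beta)\Ma\xi$. This vanishes at both of the listed pairs, whose entries are nonzero and purely imaginary.
\end{proof}

\begin{theorem}\label{thm:main}
Under \eqref{eqn:assume}, and in particular for every network \eqref{eqn:network}, the following are equivalent.
\begin{enumerate}
\item The network \eqref{eqn:x} synchronizes.
\item The matrix \eqref{eqn:Lambda} satisfies $\re\lambda_{2}(\Lambda)>0$.
\item There is no lossless mode.
\end{enumerate}
\end{theorem}

The equivalence of the first two statements is Test~3. Tests~1 and 2 are included, since $\Lambda=(B+jK)/m_{0}$ when $M=0$. For the proof we recall the usual eigenvalue criterion for stability: a homogeneous linear system with constant coefficients and invertible leading coefficient has all its solutions tending to zero if and only if it has no solution $e^{st}\xi$ with $\xi\neq0$ and $\re s\geq0$. As the coefficients of \eqref{eqn:x} are real, we may work with complex solutions.

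\begin{proof}[Proof of Theorem~\ref{thm:main}]
{\em The network.} By \eqref{eqn:split}, the $\W$-component of a solution $x$ is again a solution. This component is the deviation of $x$ from its average, so synchronization means that all solutions in $\W$ tend to zero. It therefore fails exactly when
\[
(s^{2}\Ma+sB+\Ka)\xi=0\quad\mbox{for some nonzero }\xi\in\W\mbox{ and some $s$ with }\re s\geq0\,.
\]
Here $s\neq0$ since $\Ka>0$, and $\re(1/s)=\re s/|s|^{2}\geq0$. Dividing by $s$, we find that {\em statement~1 fails if and only if some pair $(s,1/s)$ is critical.}

\smallskip
{\em The Laplacian.} The matrix $\Lambda$ is similar to $\Ma^{-1}(B+j\Ka)-j(k_{0}/m_{0})I$, which sends $\one$ to zero and preserves $\W$. Its eigenvalues are thus $0$ and the $q-1$ eigenvalues of its restriction to $\W$, and statement~2 says that those $q-1$ all have positive real part. The shift by $jk_{0}/m_{0}$ does not affect real parts. So statement~2 fails exactly when
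\[
(B+j\Ka)\xi=-\alpha\Ma\xi\quad\mbox{for some nonzero }\xi\in\W\mbox{ and some $\alpha$ with }\re\alpha\geq0\,.
\]
That is, {\em statement~2 fails if and only if some pair $(\alpha,j)$ is critical.}

\smallskip
By Lemma~\ref{lem:critical}, a critical pair of either kind exists if and only if there is a lossless mode.
\end{proof}

\section{The reduced test under a structural condition}\label{sec:structure}

Every eigenvalue of $\Ma^{-1}\Ka$ is positive, being of the form $\xi^{*}\Ka\xi/\xi^{*}\Ma\xi$. The lossless modes are therefore the eigenvectors of $\Ma^{-1}\Ka$ that lie in $\W\cap{\rm null}\,B$. If the velocity coupling graph is connected, this intersection is $\{0\}$ and the network synchronizes, as noted in \cite[Thm.~2]{tuna20}. The same description of the lossless modes gives the next result, which is \cite[Thm.~3]{tuna20}, without the case analysis of the original proof.

\begin{theorem}\label{thm:isolated}
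Suppose that no node of the network \eqref{eqn:network} is incident both to an edge with $m_{il}>0$ and to an edge with $k_{il}>0$. Then the network synchronizes if and only if $\re\lambda_{2}(B+j(K-M))>0$.
\end{theorem}

\begin{proof}
For each $i$, the $i$th column of $M$ or the $i$th row of $K$ is zero. Hence $MK=0$ and, by transposition, $KM=0$. So $M$ and $K$ have a common eigenbasis, and on each basis vector their eigenvalues $\mu,\kappa\geq0$ satisfy $\mu\kappa=0$. On that vector $K-M$ has the eigenvalue $h=\kappa-\mu$, while $\Ma^{-1}\Ka$ has the eigenvalue
\[
\frac{k_{0}+\kappa}{m_{0}+\mu}=\frac{k_{0}+\max\{h,0\}}{m_{0}+\max\{-h,0\}}\,.
\]
This is a strictly increasing function of $h$, so $\Ma^{-1}\Ka$ and $K-M$ have the same eigenspaces.

Choose $c>0$ with $K-M+cI>0$. The auxiliary system
\[
\ddot x+B\dot x+(K-M+cI)x=0
\]
is \eqref{eqn:x} with the data $(M,B,K,m_{0},k_{0})$ replaced by $(0,B,K-M,1,c)$, and it satisfies \eqref{eqn:assume}. It has the same lossless modes as the given network, possibly at other frequencies, and its matrix \eqref{eqn:Lambda} is $B+j(K-M)$. Applying Theorem~\ref{thm:main} to both systems completes the proof.
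\end{proof}

\section{Conclusion}

We have reproved Tuna's synchronization test, in its full generality, from one scalar identity. The network and its complex Laplacian select the curves $\alpha\beta=1$ and $\beta=j$ in the family $\alpha\Ma+B+\beta\Ka$. A critical pair anywhere in the family produces a lossless mode, and a lossless mode produces a critical pair on each curve. This is why a $q\times q$ eigenvalue problem decides the synchronization of a system of order $2q$.

\end{document}
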